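# Calibrated Data-Dependent Constraints with Sharp Finite-Sample Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue, Sun and Yurochkin showed that a model trained under a distributionally robust version of an empirical constraint satisfies the population constraint with a prescribed limiting probability. Their theorem is asymptotic and concerns smooth, nondegenerate problems of fixed dimension. We prove a finite-sample version for the same estimator over an arbitrary parameter set, without smoothness or convexity. The calibration error is $O(n^{-1/2}+\sqrt n\,\mathfrak R_n)$, where $\mathfrak R_n$ is a localized Rademacher complexity. The bound is attained: the error has exact order $d/\sqrt n$ for a smooth problem with $d$ parameters, and $d^{2/3}n^{-1/6}$ for a rate constraint. Once these quantities diverge, the constraint is violated with probability tending to one. A cross-fitted randomized model restores exact calibration in both problems for all $d=o(n)$. The finite-sample bound also extends to nonlinear functions of expected values, such as group fairness metrics.

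## 1 Motivation

Many requirements on a machine learning model are statements about averages over future data.

**Rates and budgets.** A lender may cap the fraction of applicants it approves, or the gap in approval rates between two groups. The empirical versions of these constraints are discontinuous in the model parameters.

**Shortfalls.** An inventory policy may have to keep expected unmet demand below a tolerance. The constraint function has kinks, and there may be many items to stock.

With one such requirement, the training goal is

$$\theta^\star\in\operatorname*{argmin}_{\theta\in\Theta}\{F(\theta):G(\theta)\le0\},\qquad F(\theta)=\mathbb E f(\theta;Z),\quad G(\theta)=\mathbb E g(\theta;Z).$$

Let $\widehat P_n$ be the empirical distribution of IID samples $Z_1,\dots,Z_n$. Xue, Sun and Yurochkin [21] propose

$$\widehat\theta_n\in\operatorname*{argmin}_{\theta\in\Theta}\Big\{\frac1n\sum_{i=1}^n f(\theta;Z_i):\widehat G(\theta)\le0\Big\},\qquad \widehat G(\theta)=\sup_{\chi^2(Q\|\widehat P_n)\le z^2/n}\mathbb E_Q\,g(\theta;Z).\tag{1}$$

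Here $z\ge0$, and $Q$ ranges over the weightings $(1+a_i)/n$ of the sample with $a_i\ge-1$, $\sum_ia_i=0$ and $\|a\|_2\le z$. Their main theorem states that

$$\sqrt n\,G(\widehat\theta_n)\ \xrightarrow{d}\ \mathcal N(-z\sigma,\sigma^2),\qquad\sigma^2=\operatorname{Var}g(\theta^\star;Z).\tag{2}$$

Hence the choice $z=\Phi^{-1}(1-\alpha)$ gives $\mathbb P\{G(\widehat\theta_n)\le0\}\to1-\alpha$.

The theorem assumes a fixed finite dimension, twice differentiable $f$ and $g$, sub-Gaussian tails, a unique primal-dual solution with $\theta^\star$ interior, strict complementarity, a positive definite Hessian, and consistency of $\widehat\theta_n$. It covers neither example above, and it does not say how large $n$ must be.

We improve (2) in three ways.

1. **A finite-sample bound.** We bound the error in (2) for any parameter set, assuming four moments and a Lipschitz condition on the optimal value (Theorems 2.1 and 3.1).
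2. **Sharp thresholds.** The bound has the right order. In a smooth example, (1) is calibrated if and only if $d=o(n^{1/2})$. In an example with a rate constraint, the condition is $d=o(n^{1/4})$ (Theorem 4.1).
3. **Calibration beyond the thresholds.** A cross-fitted method has the limit law (2) in both examples whenever $d=o(n)$ (Theorem 4.2).

Sections 2 and 3 treat one and several constraints. Section 4 gives the lower bounds and the cross-fitted method. Section 5 treats nonlinear constraints, which [21] left open, and Section 6 concludes. Proofs are in the appendices.

### 1.1 Related work

The closest work is [21], whose estimator we analyze. Lam [11] and Sun [19] choose margins that certify all parameters simultaneously, which is generally conservative at the selected one. Oliveira and Thompson [16] prove finite-sample feasibility bounds for sample average approximation, but do not identify the probability of feasibility. Duchi, Glynn and Namkoong [7] prove exact asymptotic coverage of optimal values over Donsker classes, and Corollary 3.2 is an analogue for constraint values. The variance expansion of the $\chi^2$ supremum that we use appears in [8].

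A second line of work calibrates on held-out data. Lam and Qian [12] validate along a solution path, and Lan, Wang and Lam [13] validate along an interpolation with a safe rule. Their guarantees are essentially free of the model dimension, with margins set by the size of the validation sample. Theorem 4.2 uses every sample both for training and for calibration. It combines interpolation with cross-fitting [5, 17] and randomized models [1, 6].

Our complexity measure is a version of the offset Rademacher complexity of [15], and we bound it by standard localization [2]. The in-sample optimism of smooth problems is studied in [9], and the cube-root behavior of indicator losses in [10]. Our lower bounds quantify their effect on calibration. General Berry–Esseen bounds for nonlinear statistics [4, 18] require control of the remainder when one sample is replaced. We instead dominate the remainder by two half-sample terms and use the classical device of conditioning on part of the sample.

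## 2 Single expected value constraint

The set $\Theta$ is arbitrary, $F$ and $G$ are finite, and a solution $\theta^\star$ exists. We assume that all suprema and estimators are measurable. When (1) is feasible, $\widehat\theta_n$ may be any feasible point whose objective is within $1/n$ of the infimum. Otherwise it is arbitrary. We write $\|\cdot\|$ for the maximum norm.

Define the value function

$$v(u)=\inf\{F(\theta):G(\theta)\le u\}.$$

Multiplying $f$ or $g$ by a positive constant does not change the solutions of (1). We use this freedom to normalize our two assumptions.

1. **Moments:** $Y=g(\theta^\star;Z)-G(\theta^\star)$ has variance $1$, and $\kappa=\mathbb EY^4<\infty$.
2. **Finite, positive price:** there are $\delta,\lambda>0$ such that $\lambda(u'-u)\le v(u)-v(u')\le u'-u$ for $-\delta\le u\le u'\le\delta$.

The second assumption says that tightening the constraint raises the cost at a finite, nonzero rate. After scaling, it holds for every convex problem that has a Slater point and whose constraint affects the optimal value. It also holds locally under the assumptions of [21] (Appendix C).

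We measure how far $\theta$ is from solving the problem, or a slightly perturbed problem, by

$$m(\theta)=\max\{F(\theta)-v(0),\,G(\theta)\},$$

$$\mathcal E(\theta)=\min\Big\{m(\theta),\ \inf_{u\ge G(\theta),\ \|u\|\le\delta}\big[F(\theta)-v(u)+\|u\|^2/\delta\big]\Big\}.\tag{3}$$

An empty infimum is $+\infty$. Both quantities are nonnegative and vanish at $\theta^\star$.

The gap $\mathcal E$ dominates the usual excess Lagrangian. Indeed, suppose that $v(u)\le v(0)-\langle\lambda^\star,u\rangle+\|u\|^2/\delta$ for $\|u\|\le\delta$, where $\lambda^\star\ge0$. The Lipschitz bound on $v$ gives $\|\lambda^\star\|_1\le1$, and substitution in (3) gives

$$\mathcal E(\theta)\ge\tfrac12\big\{F(\theta)-v(0)+\langle\lambda^\star,G(\theta)\rangle\big\}.\tag{4}$$

Let $h(\theta;Z)$ be the vector $(f,g)(\theta;Z)-(f,g)(\theta^\star;Z)$ minus its mean. With independent random signs $\epsilon_i$ and $\gamma=1/(80(1+z))$, set

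$$\mathfrak R_n=\mathbb E\sup_{\theta\in\Theta}\Big\{\Big\|\frac1n\sum_{i=1}^n\epsilon_ih(\theta;Z_i)\Big\|-\gamma\mathcal E(\theta)\Big\},\qquad \varepsilon_n=\sqrt n\,\mathfrak R_n+\frac{\sqrt\kappa+1/\delta}{\sqrt n}.\tag{5}$$

**Theorem 2.1.** *Under the two assumptions, for every $n$,*

$$\sup_{t\in\mathbb R}\Big|\mathbb P\{\sqrt n\,G(\widehat\theta_n)\le t\}-\Phi(t+z)\Big|\le\frac{C\varepsilon_n}{\lambda},$$

*where $C$ depends only on $z$. In particular, if $\Phi(z)=1-\alpha$, the probability of satisfying the constraint is within $C\varepsilon_n/\lambda$ of $1-\alpha$.*

We next evaluate the bound for common models. Terms of $f$ and $g$ that do not depend on $Z$ cancel in $h$, so such terms may be added in each case.

**Corollary 2.2.** *The error in Theorem 2.1 obeys the following bounds, with $C$ depending only on $z,\kappa,\delta,\lambda$ and $B$.*

*(a) Suppose $\Theta\subset\mathbb R^d$ and $\|\theta-\theta^\star\|_2^2\le B\mathcal E(\theta)$. If $f,g$ are $L(Z)$-Lipschitz in $\theta$ with $\mathbb EL^4\le B$, the error is at most $Cd/\sqrt n$.*

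*(b) Suppose $\Theta$ lies in a Hilbert space and satisfies the same growth condition. Let $X=X(Z)$ satisfy $\mathbb E\|X\|_2^4\le B$. If, for each $Z$, the functions $f,g$ are $B$-Lipschitz functions of $\langle\theta,X\rangle$, the error is at most $C/\sqrt n$.*

*(c) Suppose $f,g$ each have the form $b_0(Z)+b_1(Z)c_\theta(X)$ with $|b_1|\le B$, where the $\{0,1\}$-valued classifiers $c_\theta$ have VC dimension at most $d$, and $1\le d\le n/\log n$. If $\mathbb P\{c_\theta\ne c_{\theta^\star}\}\le B\mathcal E(\theta)^\beta$ for some $\beta\in(0,1]$, the error is at most $C\sqrt n\,(d\log n/n)^{1/(2-\beta)}$.*

Thus kinks do not slow the classical $n^{-1/2}$ rate, and kernel methods attain it in infinite dimension. Discontinuities can slow it, as Section 4 shows.

## 3 Multiple expected value constraints

Now let $g=(g_1,\dots,g_K)$, and impose $\widehat G_k(\theta)\le0$ in (1) with radius $z_k^2/n$ for each $k$. Put $z=\max_kz_k$ and $m(\theta)=\max\{F(\theta)-v(0),\max_kG_k(\theta)\}$. The definitions of $v,\mathcal E,h,\mathfrak R_n,\varepsilon_n$ and inequality (4) carry over, with inequalities between vectors read coordinatewise. We assume:

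1. **Moments:** $Y=g(\theta^\star;Z)-G(\theta^\star)$ has unit variances and a possibly singular covariance matrix $R$, and $\kappa=\mathbb E(Y^\top R^\dagger Y)^2<\infty$, where $R^\dagger$ is the pseudoinverse.
2. **Finite prices:** $v$ is finite and $1$-Lipschitz on the cube $\|u\|\le\delta$.
3. **Positive prices on $J$:** for a set $J\subseteq[K]$ and some $\lambda\in(0,1]$, we have $v(u-te_j)\ge v(u)+\lambda t$ whenever $j\in J$, $t\ge0$, and both points lie in the cube.

The set $J$ may be empty, so the third assumption only identifies the constraints that bind. Multipliers need not be unique or strictly positive. Let $\bar J\supseteq J$ consist of those $k$ for which $G_k(\theta)>0$ at some $\theta$ with $m(\theta)\le\delta$. These are the constraints that a nearly optimal model can violate.

**Theorem 3.1.** *Let $N\sim\mathcal N(0,R)$. There is a constant $C$ depending only on $K$ and $z$ such that, for all $n$, $\mathcal K\subseteq[K]$ and $t\in\mathbb R^K$,*

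$$\mathbb P\{\sqrt n\,G_k(\widehat\theta_n)\le t_k,\ k\in\mathcal K\}-\mathbb P\{N_k\le z_k+t_k,\ k\in\mathcal K\}\ge-\frac{C\varepsilon_n}\lambda.$$

*If $\mathcal K\subseteq J$, the difference is also at most $C\varepsilon_n/\lambda$. Moreover,*

$$\mathbb P\{N_k\le z_k,\ k\in\bar J\}-\frac{C\varepsilon_n}\lambda\le\mathbb P\{G(\widehat\theta_n)\le0\}\le\mathbb P\{N_k\le z_k,\ k\in J\}+\frac{C\varepsilon_n}\lambda.\tag{6}$$

If the constraints outside $J$ are slack at nearly optimal models, then $\bar J=J$ and (6) determines the probability of feasibility. No preliminary estimate of the active set is needed. The rates in Corollary 2.2 apply here too, with constants that also depend on $K$.

For a fixed problem, the limit law needs only second moments.

**Corollary 3.2.** *Drop the requirement $\kappa<\infty$. Suppose that each coordinate of $\{h(\theta;\cdot):\theta\in\Theta\}$ is a Donsker class, and that $\mathbb E\|h(\theta;Z)\|^2\to0$ as $m(\theta)\to0$. Then Theorem 3.1 holds with $o(1)$ in place of $C\varepsilon_n/\lambda$. This remains true if each $z_k$ in (1) is replaced by a consistent estimate.*

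Appendix C recovers the limit theorems of [21].

The identification condition in Corollary 3.2 cannot be removed. Take $K=1$, $J=\{1\}$, a convex set $\Theta$, a deterministic convex $f$ and a convex $g$. Suppose there are two solutions whose constraint functions have correlation less than one. If $\widehat G<0$ at either solution, a small step toward a cheaper point remains feasible for (1). An exact solution then has $F(\widehat\theta_n)<v(0)$, so it violates the population constraint. The limiting probability of feasibility is therefore at most $\mathbb P\{N_1\le z,N_2\le z\}<\Phi(z)$, where $N_1,N_2$ are standard normals with that correlation.

## 4 Examples and lower bounds

We study two problems with $d\ge2$ parameters, one constraint and a known objective.

**A smooth problem.** Let $Z\sim\mathcal N(e_1,I_d)$, $\Theta=\{\|\theta\|_2\le3\}$, and

$$f(\theta)=\tfrac14\|\theta-2e_1\|_2^2,\qquad g(\theta;Z)=\langle\theta,Z\rangle-1.$$

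For each fixed $d$, this problem satisfies all the assumptions of [21].

**A rate constraint.** A customer has a group $A$, uniform on $[d]$, and an independent score $X$, uniform on $[0,1]$. The customer is selected if $X<\theta_A$, and at most half of all customers may be selected. Let $\Theta=[0,1]^d$ and

$$f(\theta)=\frac1d\sum_{j=1}^d(1-\theta_j)^2,\qquad g(\theta;A,X)=2\cdot\mathbf 1\{X<\theta_A\}-1.$$

**Theorem 4.1.** *Fix $\alpha\in(0,\frac12]$, let $z=\Phi^{-1}(1-\alpha)$, and let $\widehat\theta_n$ solve (1) exactly. Set $\Delta=d/\sqrt n$ in the smooth problem and $\Delta=d^{2/3}n^{-1/6}$ for the rate constraint. There are $c,C,n_0>0$, depending only on $\alpha$, such that for $n\ge n_0$ and $2\le d\le cn$,*

$$c\min\{1,\Delta\}\le1-\alpha-\mathbb P\{G(\widehat\theta_n)\le0\}\le C\min\{1,\Delta\}.$$

*If $\Delta\to\infty$ within this range, then $\mathbb P\{G(\widehat\theta_n)\le0\}\to0$.*

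The error is in the unsafe direction. For the rate constraint it has order $n^{-1/6}$ even with two groups.

### 4.1 A cross-fitted method beyond the thresholds

In both examples the optimizer exploits noise in the constraint. The following method prevents this. Split $[n]$ into halves $I_1,I_2$, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and choose $\tau>0$.

1. For each half $I_j$ and each $s\in\{-1,1\}^K$, train $\theta_{j,s}$ by minimizing the average of $f$ over $I_j$, subject to the average of $g$ over $I_j$ being at most $\tau s$.
2. For $p\in[-1,1]^K$, let $w_s(p)=\prod_k(1+s_kp_k)/2$. Give each sample $i\notin I_j$ the scores $\sum_sw_s(p)g_k(\theta_{j,s};Z_i)$. Let $\widetilde G_k(p)$ be the worst-case average of the $n$ scores for constraint $k$, over the same weights as in (1).
3. Solve $\widetilde G(\widehat p)=0$ and return $\widehat\pi=\pi_{\widehat p}$. Here $\pi_p$ is the randomized model that uses $\theta_{j,s}$ with probability $w_s(p)(1-|I_j|/n)$.

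If a step has no solution, return any model. We extend $F$ and $G$ to randomized models by averaging.

**Theorem 4.2.** *Consider a sequence of problems satisfying the assumptions of Section 3, with $J=[K]$, with $K,z_k,\delta,\lambda$ fixed, and with $\kappa$ bounded. Suppose that*

$$\tau\to0,\qquad\mathfrak R_n+n^{-1/2}=o(\tau),\qquad\sup_{m(\theta)\le10\tau}\mathbb E\|h(\theta;Z)\|^2\to0.$$

*Then*

$$\sup_t\big|\mathbb P\{\sqrt n\,G(\widehat\pi)\le t\}-\mathbb P\{N_k\le z_k+t_k,\ k\in[K]\}\big|\to0.$$

*If also $\nabla v$ is Lipschitz on the cube, uniformly in $n$, then*

$$F(\widehat\pi)=F(\widehat\theta_n)+O_P(\mathfrak R_n+\tau^2)+o_P(n^{-1/2}).$$

*In both examples above, the hypotheses hold for every $d=o(n)$ with $\tau=\max\{\sqrt{d/n},\,n^{-1/3}\}$.*

## 5 Application to fair machine learning

Group fairness metrics compare conditional rates, which are ratios of expected values. The recipe in [21] substitutes estimates for the denominators and then treats them as known. This can give the wrong margin. Consider demographic parity with two equally likely groups, each with selection rate $\frac12$. The substituted constraint function has limiting variance $2$, while the influence function of the difference in rates has variance $1$.

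We therefore apply the supremum to the nonlinear constraint itself. For $\mu(\theta)=\mathbb E\phi(\theta;Z)\in\mathbb R^q$, let

$$G_k(\theta)=\psi_k(\mu(\theta)),\qquad\widehat G_k(\theta)=\sup_{\chi^2(Q\|\widehat P_n)\le z_k^2/n}\psi_k\big(\mathbb E_Q\phi(\theta;Z)\big).$$

Write $\mu^\star=\mu(\theta^\star)$. In the assumptions of Section 3, take $Y_k=\langle\nabla\psi_k(\mu^\star),\phi(\theta^\star;Z)-\mu^\star\rangle$. In (5), let $h$ be the centered increment of $(f,\phi)$.

**Theorem 5.1.** *In addition to those assumptions, suppose that $\|\nabla\psi_k\|_1\le1$ and $\|\nabla\psi_k(x)-\nabla\psi_k(y)\|_1\le B\|x-y\|$ on $\mathbb R^q$. Suppose also that*

$$\mathbb E\|\phi(\theta^\star;Z)-\mu^\star\|^2\le B,\qquad\|\mu(\theta)-\mu^\star\|^2\le B\mathcal E(\theta).$$

*Then Theorem 3.1 holds, with $C$ depending also on $B$ and $q$.*

A bounded gradient can be normalized by rescaling $\phi$. For conditional rates with denominators at least $p_0>0$, multiply $\psi_k$ by a smooth cutoff that equals one on the relevant compact set where the denominators are at least $p_0/2$. The denominators do not depend on $\theta$, so this changes the estimator with probability $O(1/n)$ (Appendix F). The growth condition on $\mu$ follows from the margin condition in Corollary 2.2(c) when $\beta\ge\frac12$.

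Under these conditions, demographic parity and equality of opportunity are calibrated at the rate in Corollary 2.2(c), with no smooth surrogate for the classifier.

## 6 Summary and discussion

The calibration error of (1) is controlled by $\sqrt n$ times a localized complexity, and two examples show that this control is sharp. The example with a rate constraint shows that nominal fairness or budget guarantees can be optimistic even for small models. Cross-fitting restores the limit law at the price of randomization.

Several questions remain. Our constants depend on $K$, and we have not optimized this dependence. Theorem 5.1 addresses the statistical part of the question on nonlinear constraints in [21], but does not supply an efficient algorithm. Finally, all our results concern near-global solutions, which may be hard to compute for nonconvex problems.

## A Proofs of Theorems 2.1 and 3.1

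Theorem 2.1 is the case $K=1$, $J=\{1\}$ of Theorem 3.1. We prove the latter with three lemmas. Write $G_0=F$, let $\widehat G_0$ be the empirical objective, and index the coordinates of $h$ by $0,\dots,K$.

The first lemma is deterministic and uses only assumptions 2 and 3.

**Lemma A.1.** *Let $\widehat G_0,\dots,\widehat G_K$ be any functions such that, for some numbers $U_0,\dots,U_K$ and $D>0$,*

$$|\widehat G_k(\theta)-G_k(\theta)-U_k|\le D+\mathcal E(\theta)/10\qquad(\theta\in\Theta,\ 0\le k\le K).\tag{7}$$

*Put $U=(U_1,\dots,U_K)$, $b=\|U\|+D$ and $r=D+b^2/\delta$. Suppose that $b\le\lambda\delta/25$. Then the constraints $\widehat G_k\le0$, $k\in[K]$, are feasible. Every feasible $\widehat\theta$ that minimizes $\widehat G_0$ to within $D$ satisfies*

$$m(\widehat\theta)\le9b,\qquad|F(\widehat\theta)-v(-U)|\le9r,$$

$$G_k(\widehat\theta)+U_k\le3r\quad(k\in[K]),\qquad G_j(\widehat\theta)+U_j\ge-11r/\lambda\quad(j\in J).$$

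*Proof.* Note that $r\le D+b/25$.

*A feasible competitor.* Let $u=-U-2r\mathbf 1$, so that $\|u\|\le3b\le\delta$. Choose $\theta_1$ with $G(\theta_1)\le u$ and $F(\theta_1)\le v(u)+D$. Then

$$F(\theta_1)\le v(-U)+3r,\qquad\mathcal E(\theta_1)\le D+9b^2/\delta\le9r.$$

The right side of (7) at $\theta_1$ is at most $2r$, so $\theta_1$ is feasible.

*Localization.* Put $\omega=D+\mathcal E(\widehat\theta)/10$ and $u'=-U+\omega\mathbf 1$. Feasibility of $\widehat\theta$ and comparison with $\theta_1$ give

$$G(\widehat\theta)\le u',\qquad F(\widehat\theta)\le v(-U)+6r+\omega.\tag{8}$$

Since $\mathcal E\le m$, we obtain $m(\widehat\theta)\le\|U\|+6r+\omega\le8b+m(\widehat\theta)/10$. Hence $m(\widehat\theta)\le9b$ and $\|u'\|\le2b$.

The Lipschitz property now gives $F(\widehat\theta)\le v(u')+6r+2\omega$. Using $u'$ in (3) yields $\mathcal E(\widehat\theta)\le10r+2\omega$. Thus $\omega\le2r+\omega/5$, that is, $\omega\le\frac52r$. Consequently

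$$v(u')\le F(\widehat\theta)\le v(u')+11r.$$

Together with (8), this proves the bound on $F$ and the upper bounds on $G_k$.

*The lower bound.* For $j\in J$, put $t=\min\{u'_j-G_j(\widehat\theta),\delta/2\}\ge0$. The point $u'-te_j$ lies in the cube and dominates $G(\widehat\theta)$. Therefore

$$v(u')+\lambda t\le v(u'-te_j)\le F(\widehat\theta)\le v(u')+11r.$$

So $t\le11r/\lambda<\delta/2$, which forces $u'_j-G_j(\widehat\theta)=t\le11r/\lambda$. ∎

The second lemma verifies (7) for the robust problem. Let $I_1,I_2$ be the halves from Section 4.1. For $I\subseteq[n]$, define

$$T_I(\theta)=\max_k\frac1n\Big\{\Big|\sum_{i\in I}h_k(\theta;Z_i)\Big|+z\Big(\sum_{i\in I}h_k(\theta;Z_i)^2\Big)^{1/2}\Big\},$$

and let $D_j=\sup_\theta\{T_{I_j}(\theta)-\mathcal E(\theta)/40\}$. Taking $\theta=\theta^\star$ shows that $D_j\ge0$.

**Lemma A.2.** *For problem (1), inequality (7) holds with $U_k=\widehat G_k(\theta^\star)-G_k(\theta^\star)$ and $D=D_1+D_2+1/n$, even with $\mathcal E/20$ in place of $\mathcal E/10$. Moreover, $\mathbb ED_j\le2(1+z)\mathfrak R_n$.*

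*Proof.* The left side of (7) is at most $\sup_Q|\mathbb E_Qh_k(\theta;Z)|$. By Cauchy–Schwarz, this is at most $T_{[n]}(\theta)\le T_{I_1}(\theta)+T_{I_2}(\theta)$. This proves the first claim.

Let $S_I(\theta)=\|n^{-1}\sum_{i\in I}\epsilon_ih(\theta;Z_i)\|$. Jensen's inequality, applied to the signs outside $I$, gives $\mathbb E\sup(S_I-\gamma\mathcal E)\le\mathfrak R_n$. Symmetrization with an independent copy of the sample then gives

$$\mathbb E\sup_\theta\Big\{\Big\|\frac1n\sum_{i\in I}h(\theta;Z_i)\Big\|-2\gamma\mathcal E(\theta)\Big\}\le2\mathfrak R_n.$$

Khintchine's inequality $\|x\|_2\le2\,\mathbb E|\sum_i\epsilon_ix_i|$ and Jensen's inequality give

$$\mathbb E\sup_\theta\Big\{\max_k\frac1n\Big(\sum_{i\in I}h_k(\theta;Z_i)^2\Big)^{1/2}-2\gamma\mathcal E(\theta)\Big\}\le2\mathfrak R_n.$$

Add $z$ times the second bound to the first, and use $2(1+z)\gamma=1/40$. ∎

Let $W=n^{-1/2}\sum_iY_i=W^{(1)}+W^{(2)}$, where the two terms sum over the two halves. Since $Y_k^2\le Y^\top R^\dagger Y$ almost surely, we have $\mathbb EY_k^4\le\kappa$ and $\mathbb E|Y_k|^3\le\sqrt\kappa$.

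The third lemma needs only the mean of the remainder, which is why no logarithmic factor appears in Theorem 3.1.

**Lemma A.3.** *Let $n\ge2$, and let $V_j\ge0$ depend only on the samples in $I_j$. For every $x$ and $k$,*

$$\mathbb P\{|W_k-x|\le V_1+V_2\}\le C\big(\mathbb EV_1+\mathbb EV_2+\sqrt{\kappa/n}\big).$$

*Proof.* The event implies $|W_k-x|\le2V_j$ for some $j$. Condition on the samples in $I_j$. The sum over the other half must then lie in a fixed interval of length $4V_j$. That sum has variance at least $1/3$. By the classical Berry–Esseen theorem, the conditional probability is at most $C(V_j+\sqrt{\kappa/n})$. ∎

*Proof of Theorem 3.1.* We may assume $\varepsilon_n\le1$, which implies $n\ge2$. Take $U$ and $D$ from Lemma A.2.

Let $\bar Y_k$ and $\widehat\sigma_k^2$ be the empirical mean and variance of $Y_k$. Cauchy–Schwarz gives

$$W_k\le\sqrt n\,U_k\le W_k+z_k\widehat\sigma_k.$$

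The upper bound is attained if the weights $a_i=z_k(Y_{ik}-\bar Y_k)/(\sqrt n\,\widehat\sigma_k)$ are all at least $-1$. This holds for every $k$ on the event

$$\Omega_1=\Big\{\max_k|\widehat\sigma_k^2-1|\le\tfrac12,\ \ 4z\max_{i,k}|Y_{ik}|\le\sqrt n\Big\}.$$

We also have

$$|\widehat\sigma_k-1|\le|\widehat\sigma_k^2-1|\le\Big|\frac1n\sum_i(Y_{ik}^2-1)\Big|+\frac{W_k^2}n.\tag{9}$$

Markov's inequality applied to (9), and a union bound using third moments, give $\mathbb P(\Omega_1^c)\le C\sqrt{\kappa/n}$.

Next, $\mathbb E\|U\|\le C/\sqrt n$ and $\mathbb ED\le C\varepsilon_n/\sqrt n$. The event $\Omega_2=\{b\le\lambda\delta/25\}$ therefore satisfies

$$\mathbb P(\Omega_2^c)\le\frac{C}{\lambda\delta\sqrt n}\le\frac{C\varepsilon_n}\lambda.$$

On $\Omega_1\cap\Omega_2$, Lemma A.1 applies and

$$r\le2D+\frac{2\|U\|^2}\delta\le2D+\frac{C(1+\|W\|^2)}{\delta n}.$$

Combining this with (9), we obtain

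$$\sqrt n\,G_k(\widehat\theta_n)+W_k+z_k\le V_1+V_2\qquad(k\in[K]).\tag{10}$$

For $k\in J$, the same bound holds for the absolute value of the left side. Here

$$V_j=\frac C\lambda\Big\{\sqrt n\,D_j+\frac{(1+1/\delta)(1+\|W^{(j)}\|^2)}{\sqrt n}+\sum_k\Big|\frac1n\sum_{i\in I_j}(Y_{ik}^2-1)\Big|\Big\}.$$

Each $V_j$ depends on one half of the sample, and $\mathbb EV_j\le C\varepsilon_n/\lambda$.

Fix $t$. By Lemma A.3, outside a further event of probability $C\varepsilon_n/\lambda$, we have $|W_k+z_k+t_k|>V_1+V_2$ for all $k$. By (10), $-W_k\le z_k+t_k$ then implies $\sqrt n\,G_k(\widehat\theta_n)\le t_k$. For $k\in J$, the two inequalities are equivalent.

It remains to replace $-W$ by $N$. Bentkus [3] shows that for IID centered vectors $X_i\in\mathbb R^l$ with identity covariance, the normal approximation to $n^{-1/2}\sum_iX_i$ has error at most $Cl^{1/4}\mathbb E\|X_1\|_2^3/\sqrt n$ on every convex set. Apply this to $(R^\dagger)^{1/2}Y$ in the range of $R$. Its third absolute moment is at most $\sqrt{K\kappa}$, so the error is at most $C\sqrt{\kappa/n}$. This proves the first two assertions.

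The upper bound in (6) follows by taking $\mathcal K=J$ and $t=0$. On $\Omega_2$ we have $m(\widehat\theta_n)\le9b\le\delta$, so all constraints outside $\bar J$ hold. Taking $\mathcal K=\bar J$ gives the lower bound. ∎

## B Proof of Corollary 2.2

We use a standard peeling argument.

**Lemma B.1.** *Let $S\ge0$ be a random process and $\mathcal E\ge0$ a deterministic function. Suppose that $\|\sup_{\mathcal E\le r}S\|_{L^4}\le M\sqrt{r_0r}$ for all $r\ge r_0>0$. Then $\mathbb E\sup(S-\gamma\mathcal E)\le(M+8M^4/\gamma^3)r_0$.*

*Proof.* The set $\{\mathcal E\le r_0\}$ contributes at most $Mr_0$. Since $(x-y)_+\le x^4/y^3$ for $x\ge0$ and $y>0$, the shell $\{2^lr_0<\mathcal E\le2^{l+1}r_0\}$ contributes at most $4M^4r_02^{-l}/\gamma^3$. Sum over $l\ge0$. ∎

We apply the lemma to $S=S_{[n]}$. By Jensen's inequality, centering the increments at most doubles the $L^4$ norm of the supremum, so we may work with uncentered increments.

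(a) Given the data, each coordinate of the Rademacher process is sub-Gaussian for the metric $n^{-1}(\sum_iL(Z_i)^2)^{1/2}\|\theta-\theta'\|_2$. Dudley's entropy bound [20, §2.2] on a ball of radius $\sqrt{Br}$ gives an $L^4$ norm of at most $C\sqrt{rd/n}$. Take $r_0=d/n$.

(b) The contraction principle [14, Theorem 4.12] bounds the $L^4$ norm by

$$C\sqrt r\,\Big(\mathbb E\Big\|\frac1n\sum_i\epsilon_iX_i\Big\|_2^4\Big)^{1/4}\le C\sqrt{r/n}.$$

Take $r_0=1/n$.

(c) We have $c_\theta-c_{\theta^\star}=(1-2c_{\theta^\star})\mathbf 1\{c_\theta\ne c_{\theta^\star}\}$. By contraction, it suffices to bound the Rademacher supremum $S'$ of these disagreement indicators over $\{\mathcal E\le r\}$. Put $x=d\log n/n$. Sauer's lemma, the maximal inequality for finite classes, and symmetrization give

$$\mathbb ES'\le C\Big(x\,\mathbb E\sup_{\mathcal E\le r}\widehat P_n\{c_\theta\ne c_{\theta^\star}\}\Big)^{1/2}\le C\sqrt{x(Br^\beta+2\mathbb ES')}.$$

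Thus $\mathbb ES'\le C(\sqrt{xr^\beta}+x)$. The summands are bounded, so the Hoffmann-Jørgensen inequality [14, Chapter 6] gives $\|S'\|_{L^4}\le C(\mathbb ES'+1/n)$. With $r_0=x^{1/(2-\beta)}\le1$, this is at most $C\sqrt{r_0r}$ for $r\ge r_0$.

In each case $\mathfrak R_n\le Cr_0$, and Theorem 2.1 gives the claim. ∎

## C Proof of Corollary 3.2 and verification of the assumptions

*Proof of Corollary 3.2.* Khintchine's inequality and desymmetrization give, for every $\Theta'\subseteq\Theta$,

$$\mathbb E\sup_{\Theta'}T_{[n]}\le C\,\mathbb E\sup_{\Theta'}\Big\|\frac1n\sum_ih(\theta;Z_i)\Big\|.$$

For a Donsker class, the expected supremum of the empirical process is bounded, and asymptotic equicontinuity holds in mean [20, Lemma 2.3.11]. By (3), $\mathcal E(\theta)\le s$ implies $m(\theta)\le s+\sqrt{\delta s}$. Hence

$$\sup_\Theta T_{[n]}=O_P(n^{-1/2}),\qquad\sup_{\mathcal E\le n^{-1/4}}T_{[n]}=o_P(n^{-1/2}).$$

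So (7) holds with $D=1/n+\sup(T_{[n]}-\mathcal E/10)=o_P(n^{-1/2})$.

Finite variance gives $\widehat\sigma_k\to1$ in probability and $\max_i|Y_{ik}|=o_P(\sqrt n)$. Therefore $\sqrt n\,U_k=W_k+z_k+o_P(1)$. Lemma A.1 and the central limit theorem finish the proof. For estimated radii, define $T_{[n]}$ with $z+1$ in place of $z$. This bounds all the estimates with probability tending to one. ∎

**Convex problems.** Under Slater's condition, the convex function $v$ is finite near $0$, and hence Lipschitz there. Suppose that deleting constraint $j$ lowers the optimal value. By convexity, $v(t_0e_j)<v(0)$ for all small $t_0>0$. Fix such a $t_0$. By continuity, $v(u)-v(u+t_0e_j)\ge\lambda t_0$ on a small cube, for some $\lambda>0$. Convexity then gives assumption 3 for $j$.

**The setting of [21].** Since $\widehat\theta_n$ is assumed consistent there, we may replace $\Theta$ by a small closed ball around $\theta^\star$. The multiplier $\lambda^\star$ is unique and strictly positive. The gradients $\nabla G_k(\theta^\star)$ are therefore linearly independent, since a linear relation would produce a second multiplier.

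For $\nu$ near $\lambda^\star$, the Lagrangian $F+\langle\nu,G\rangle$ is strongly convex on the ball and has a $C^1$ interior minimizer $\theta(\nu)$. If $H$ denotes its Hessian, the map $\nu\mapsto G(\theta(\nu))$ has the invertible Jacobian $-\nabla G^\top H^{-1}\nabla G$. Let $\nu(u)$ be the local inverse. Weak duality shows that $v(u)=F(\theta(\nu(u)))$, and so $\nabla v(u)=-\nu(u)$. After scaling, assumptions 2 and 3 hold with $J=[K]$. For small $\delta$, (4) gives $\mathcal E(\theta)\ge c\|\theta-\theta^\star\|_2^2$.

The proof in [21] also uses a local uniformity condition, numbered (v) in its Appendix B. That condition gives

$$\|\nabla(\widehat G_k-G_k)(\theta)\|_2\le O_P(n^{-1/2})+o_P(1)\|\theta-\theta^\star\|_2$$

uniformly on the ball. Integrating from $\theta^\star$ yields (7) with $D=O_P(1/n)$, with probability tending to one. Lemma A.1 then gives $G(\widehat\theta_n)=-U+O_P(1/n)$, which implies Theorems 2.1 and 3.1 of [21].

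## D Proof of Theorem 4.1

In both examples, $v(u)=(1-u)^2/4$ for $|u|\le1$. The assumptions hold with $\delta=\frac12$, $\lambda=\frac14$ and $\kappa\le3$, and (4) holds with $\lambda^\star=\frac12$.

For the lower bounds, we exhibit a point that is feasible for (1) and has cost below $\frac14$. This forces $F(\widehat\theta_n)<v(0)$, and hence $G(\widehat\theta_n)>0$.

### D.1 The smooth problem

*Upper bound.* Here $\theta^\star=e_1$, and (4) gives $\mathcal E(\theta)\ge\|\theta-e_1\|_2^2/8$. The only nonzero coordinate of $h$ is $\langle\theta-e_1,Z-e_1\rangle$. Maximizing the quadratic in (5) gives $\mathfrak R_n\le2d/(\gamma n)$. Now apply Theorem 2.1.

*Lower bound.* Write the sample mean as $\bar Z=(1+\xi_1,\xi_\perp)$. Put

$$\theta'=2e_1-\frac{\bar Z}{\|\bar Z\|_2},\qquad T=\|\bar Z\|_2-\bar Z_1=\frac{\|\xi_\perp\|_2^2}{\|\bar Z\|_2+\bar Z_1}.$$

Then $F(\theta')=\frac14$, $\langle\theta',\bar Z\rangle-1=\xi_1-T$, and $\|\theta'\|_2^2=1+4T/\|\bar Z\|_2$.

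Let $\widehat s$ be the empirical standard deviation of $Z$ in the unit direction of $\theta'$. The Gaussian sample covariance is independent of $\bar Z$ and its law is rotation invariant. So $n\widehat s^{\,2}\sim\chi^2_{n-1}$, independently of $\bar Z$.

For $d\le n$, outside an event of probability $Ce^{-cn}$, we have $|\xi_1|\le\frac12$, $\|\xi_\perp\|_2\le2$ and $\widehat s\le2$. In that case $T\ge\|\xi_\perp\|_2^2/4$ and $\|\theta'\|_2\le1+4T$. For $\sqrt n\ge16z$, it follows that

$$\widehat G(\theta')\le\xi_1-T+\frac{z\widehat s\,\|\theta'\|_2}{\sqrt n}\le\xi_1+\frac{z\widehat s}{\sqrt n}-\frac{\|\xi_\perp\|_2^2}8.$$

If the right side is negative, a point slightly closer to $2e_1$ is feasible and has cost below $\frac14$. Therefore

$$\mathbb P\{G(\widehat\theta_n)>0\}\ge\mathbb E\,\Phi\Big(-z\widehat s+\frac{\chi^2_{d-1}}{8\sqrt n}\Big)-Ce^{-cn},$$

where the $\chi^2_{d-1}$ variable is independent of $\widehat s$.

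Since $\Phi$ is convex on $(-\infty,0]$ and $\mathbb E\widehat s\le1$, we have $\mathbb E\Phi(-z\widehat s)\ge\alpha$. With probability bounded away from zero, $\widehat s\le2$ and $\chi^2_{d-1}\ge d/4$. On that event, the second term in the argument increases $\Phi$ by at least $c\min\{1,d/\sqrt n\}$. This proves the lower bound. If $d/\sqrt n\to\infty$, the expectation tends to one.

### D.2 The rate constraint

*Upper bound.* Put $t_j=\theta_j-\frac12$. By (4), $\mathcal E(\theta)\ge\sum_jt_j^2/(2d)$. The increment $h$ is a sum over groups. Let $S_j(t_j)$ be the absolute Rademacher average of its $j$th term.

For $x\ge d/n$, the number of samples in group $j$ with $|X-\frac12|\le x$ has $L^2$ norm at most $Cnx/d$. Given the data, the uncentered Rademacher sum is a random walk on each side of $t=0$. Doob's inequality and the centering bound from Appendix B give

$$\Big\|\sup_{|t|\le x}d\,S_j(t)\Big\|_{L^4}\le C\sqrt{xd/n}.$$

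Apply Lemma B.1 to $dS_j$, with the function $t^2$, the constant $\gamma/2$ and $r_0=(d/n)^{2/3}$. Averaging over $j$ gives $\mathfrak R_n\le C(d/n)^{2/3}$. Now apply Theorem 2.1.

*Lower bound.* Let $H(\theta)$ be the number of selected samples, and let $H^\star=H(\theta^\star)\sim\mathrm{Bin}(n,\frac12)$. Since $\widehat G(\theta)\le2H(\theta)/n-1+z/\sqrt n$, a point $\theta$ is feasible whenever

$$H(\theta)\le H_0:=(n-z\sqrt n)/2.$$

If $H^\star\le H_0$, then almost surely the thresholds can be raised slightly without changing the count, so a violation occurs. We show that violations also occur when $H^\star$ is moderately larger than $H_0$.

Let $b=\eta(d/n)^{1/3}$, where $\eta\le\frac18$ is an absolute constant chosen below. Put $b'=b+4b^2$ and $\nu=nb/d$. We require $d\le\eta^{3/2}n$, so that $\nu\ge1$.

Form $\lfloor d/2\rfloor$ disjoint pairs of groups. A *swap* in a pair raises the first threshold from $\frac12$ by $b'$ and lowers the second by $b$. It changes $dF$ by $b'^2+b^2-4b^2<0$. In pair $l$, it reduces the count by $M_l=H_l^--H_l^+$, the number of samples removed minus the number added.

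Condition on all the indicators $\mathbf 1\{X_i<\frac12\}$, and suppose that $|H^\star-n/2|\le nb$. The samples remain independent. The variables

$$H_l^-\sim\mathrm{Bin}(H^\star,2b/d),\qquad H_l^+\sim\mathrm{Bin}(n-H^\star,2b'/d)$$

are independent of each other, and so

$$\mathbb EM_l\ge-9b\nu=-9\eta^{3/2}\sqrt\nu,\qquad\operatorname{Var}M_l\ge\nu/2,\qquad\mathbb E(M_l-\mathbb EM_l)^4\le C\nu^2.$$

Hölder's inequality gives $\mathbb E(M_l-\mathbb EM_l)_+\ge c_0\sqrt\nu$ for an absolute constant $c_0>0$. Choose $\eta$ so that $9\eta^{3/2}\le c_0/2$.

Performing every swap with $M_l>0$ reduces the count by $\Gamma=\sum_l(M_l)_+$. We have $\mathbb E\Gamma\ge2\Gamma_0$, where

$$\Gamma_0=c_1d\sqrt\nu\asymp d^{2/3}n^{1/3}$$

for an absolute constant $c_1>0$.

Resampling one observation changes $\Gamma$ by at most $2$. It does so only if the old or the new observation lies in a swap interval, which has probability at most $6b$. The Efron–Stein inequality gives $\operatorname{Var}\Gamma\le Cnb=Cd\nu$. By Cantelli's inequality, $\Gamma\ge\Gamma_0$ with conditional probability at least $d/(d+C)$.

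If $\Gamma\ge\Gamma_0$ and $H^\star\le H_0+\Gamma_0$, the swapped point is feasible and has cost below $\frac12$. Hoeffding's inequality gives $\mathbb P\{|H^\star-n/2|>nb\}\le C/\sqrt n$. Applying the Berry–Esseen theorem to $H^\star$, we conclude that

$$\mathbb P\{G(\widehat\theta_n)>0\}\ge\alpha+\frac d{d+C}\Big\{\Phi\Big(-z+\frac{2\Gamma_0}{\sqrt n}\Big)-\Phi(-z)\Big\}-\frac C{\sqrt n}.$$

Since $\Gamma_0/\sqrt n\asymp\Delta\ge n^{-1/6}$, this proves the lower bound. If $\Delta\to\infty$, then $d\to\infty$ and the right side tends to one. ∎

## E Proof of Theorem 4.2

Apply Lemma A.1 to the problem that defines $\theta_{j,s}$. Since $n/|I_j|\le3$, inequality (7) holds with $D=3D_j+1/n$ and with the constraint shifts $|I_j|^{-1}\sum_{i\in I_j}Y_i-\tau s$. Thus $b=\tau(1+o_P(1))$ and $r=O_P(\mathfrak R_n+\tau^2)=o_P(\tau)$. With probability tending to one, the problem is feasible and $m(\theta_{j,s})\le10\tau$. Moreover,

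$$G(\theta_{j,s})=\tau s+o_P(\tau),\qquad F(\theta_{j,s})=v(G(\theta_{j,s}))+O_P(\mathfrak R_n+\tau^2).\tag{11}$$

Since $\sum_sw_s(p)s=p$, we have $G(\pi_p)=\tau p+o_P(\tau)$ uniformly in $p$.

Now decompose each score using

$$g_k(\theta_{j,s};Z_i)=Y_{ik}+G_k(\theta_{j,s})+h_k(\theta_{j,s};Z_i).$$

The worst-case average of the first terms is $U_k$, as defined in Lemma A.2. Uniformly over $p$ and the admissible weights, the second terms average to $G_k(\pi_p)+O_P(\tau/\sqrt n)$, by Cauchy–Schwarz.

The third terms contribute at most $\sum_{j,s}T_{[n]\setminus I_j}(\theta_{j,s})$. Given the samples in $I_j$, the summands of $T_{[n]\setminus I_j}(\theta_{j,s})$ are independent and centered. On the event $m(\theta_{j,s})\le10\tau$, their variance is $o(1)$. This contribution is therefore $o_P(n^{-1/2})$.

Hence, uniformly in $p$,

$$\widetilde G(p)=G(\pi_p)+U+o_P(n^{-1/2})=\tau p+o_P(\tau).$$

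The map $\widetilde G$ is continuous. With probability tending to one, its $k$th coordinate is negative on the face $p_k=-1$ and positive on the face $p_k=1$, for every $k$. The Poincaré–Miranda theorem then provides a zero. At any zero,

$$G(\widehat\pi)=-U+o_P(n^{-1/2}).$$

The expansion of $U$ and the normal approximation in Appendix A give the limit law.

If $\nabla v$ is Lipschitz, expand $v$ at $0$ in (11) and average over $\widehat\pi$. This gives

$$F(\widehat\pi)=v(-U)+O_P(\mathfrak R_n+\tau^2)+o_P(n^{-1/2}).$$

Lemmas A.1 and A.2 give $F(\widehat\theta_n)=v(-U)+O_P(\mathfrak R_n+1/n)$, which proves the cost comparison.

Finally, Appendix D gives $\mathfrak R_n\le C(d/n)^{2/3}$ in both examples, and this is $o(\tau)$ when $d=o(n)$. The lower bounds on $\mathcal E$ there give $\mathbb E\|h\|^2\le8m$ in the smooth problem and $\mathbb E\|h\|^2\le4\sqrt{2m}$ for the rate constraint. ∎

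## F Proof of Theorem 5.1

Let $x_Q=\mathbb E_Q\phi(\theta^\star;Z)-\mu^\star$. Define $\xi_j$ in the same way as $T_{I_j}$, with $\phi(\theta^\star;Z)-\mu^\star$ in place of $h$. Then $\|x_Q\|\le\xi:=\xi_1+\xi_2$ for every admissible $Q$, and $\mathbb E\xi_j^2\le C/n$. In particular, Markov's inequality gives the $O(1/n)$ bound for the cutoff in Section 5.

The vector $\mathbb E_Q\phi(\theta;Z)$ is within $T_{[n]}(\theta)$ of $\mu(\theta)+x_Q$. Also, $\mathbb E_QY_k=\langle\nabla\psi_k(\mu^\star),x_Q\rangle$. The assumptions on $\psi_k$ and $\mu$ therefore give

$$\begin{aligned}\big|\psi_k(\mathbb E_Q\phi(\theta;Z))-G_k(\theta)-\mathbb E_QY_k\big|&\le T_{[n]}(\theta)+B\xi\big(\|\mu(\theta)-\mu^\star\|+\xi\big)\\&\le T_{[n]}(\theta)+\mathcal E(\theta)/20+(5B^3+B)\xi^2.\end{aligned}$$

Take the supremum over $Q$ and use $T_{[n]}\le D_1+D_2+\mathcal E/20$. Then (7) holds with $U_k=\sup_Q\mathbb E_QY_k$ for $k\in[K]$, and with each $D_j$ replaced by $D_j+C\xi_j^2$.

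This new variable still depends only on the samples in $I_j$, and its mean is at most $C(\mathfrak R_n+1/n)$. These are the only properties of $D_j$ used in the proof of Theorem 3.1, so that proof applies. ∎
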